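# Optimal investments outside the worst-case model: uniqueness under risk and ambiguity aversion

Claude

*Autonomous unpublished manuscript*

**Abstract:** Duality determines the optimal terminal wealth of a risk- and ambiguity-averse investor only on the support of a worst-case model. We study the remaining scenarios, assuming that the underlying convex risk measure is sensitive and continuous from below. For bounded utility functions on a standard atomless probability space, we characterize the risk measures for which the optimal strategy is unique in all markets with continuous prices, and those for which it is unique in all markets. For general utility functions, under finiteness conditions on the value functions, there is at most one optimal strategy in two cases: when prices are continuous and the risk measure is law-invariant on an atomless space, and when the risk measure is dynamically consistent for a filtration whose martingales are continuous. Counterexamples show that uniqueness fails in general, and that superhedging the payoff obtained from the dual problem, as proposed by Schied (2007), need not be optimal.

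**Key words:** Model uncertainty, convex risk measures, optimal investments, uniqueness, law invariance, dynamic consistency

## 1 Introduction

An investor who distrusts her probabilistic model may evaluate a payoff $X$ by the functional

$$X\longmapsto\inf_Q\big(E_Q[U(X)]+\gamma(Q)\big),\tag{1}$$

where $U$ is a utility function and $\gamma$ is the penalty function of a convex risk measure $\rho$. Such preferences were axiomatized by Gilboa and Schmeidler [10] and by Maccheroni, Marinacci and Rustichini [15]. Starting from the work of Kramkov and Schachermayer [13, 14], a duality theory for the corresponding investment problem was developed by Quenez [16], Schied and Wu [18], and Schied [17]. It provides a worst-case model $\widehat Q$ and a formula for the optimal terminal wealth that holds $\widehat Q$-almost surely.

It was observed in [17] that even the maximal solution of the dual problem may fail to be equivalent to the reference measure $\mathbb P$. The formula is then silent on a set of positive probability. The optimal strategy in the example given there is nevertheless unique, and [17, Corollary 2.7] proposes to recover an optimal strategy in general by superhedging the payoff that vanishes off the support of $\widehat Q$. This leads to the question of the present paper: *what does the investor do in the scenarios that her worst-case model rules out, and is it determined by her preferences?*

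We first characterize uniqueness for bounded utility functions on a standard atomless probability space. The optimal strategy is unique in all markets with continuous prices if and only if worst-case measures never discard a scenario that is worse than one they retain. A second, stronger condition characterizes uniqueness in all markets.

We then allow unbounded utility functions, subject to finiteness of value functions, and treat two classes of risk measures. Together they contain the entropic, Brownian, shortfall, and divergence penalties of [17, Section 3].

- If $\rho$ is law-invariant on an atomless space and prices are continuous, there is at most one optimal strategy. On the discarded scenarios its terminal value equals the *maximum* of the wealth on the retained ones.
- If $\rho$ is dynamically consistent for a filtration whose martingales are continuous, and an optimal strategy exists, then no scenario is discarded and the strategy is unique. No growth or smoothness condition on the penalty is imposed beyond continuity from below of $\rho$.

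Both conclusions can fail in the presence of jumps. We also show that the superhedging assertion of [17, Corollary 2.7] is not correct as stated, even for Average Value at Risk in a Brownian market, and we give substitutes for it.

The closest earlier result for the second class is due to Delbaen, Hu and Bao [5, Theorem 2.2]. They consider bounded claims in a Brownian filtration and penalties $E_Q[\int_0^T h(\eta_t)\,dt]$ with a deterministic, time-independent function $h$. They show that weak compactness of the level sets is equivalent to the existence of equivalent worst-case measures, by way of a quadratic growth condition. For entropic penalties see Bordigoni, Matoussi and Schweizer [3]. Representations of more general dynamic risk measures, under additional hypotheses, are given in [6, 8, 20]. Our proof uses no such representation and allows unbounded claims.

For the first class, we borrow an idea from mean-variance analysis: stop a continuous wealth process at the level of satiation. See Delbaen and Schachermayer [7] and Strub and Li [19], and Černý [4] for the effect of jumps. In our problem $U$ is strictly increasing, and the satiation level is produced by the worst-case model.

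Section 2 contains the results, Section 3 the counterexamples, and Section 4 the proofs.

## 2 Statement of main results

We fix a complete probability space $(\Omega,\mathcal F,\mathbb P)$ and a convex risk measure $\rho$ on $L^\infty$ with $\rho(0)=0$. The following hypothesis, taken from [17], is in force throughout.

**Assumption 2.1** *The risk measure $\rho$ is continuous from below: $Y_n\uparrow Y$ in $L^\infty$ a.s. implies $\rho(Y_n)\to\rho(Y)$. It is sensitive: $\rho(Y)>0$ for each nonzero $Y\le0$.*

Let $\gamma(Q):=\sup_{Y\in L^\infty}(E_Q[-Y]-\rho(Y))$, and write

$$\mathcal Q:=\{Q\ll\mathbb P\,|\,\gamma(Q)<\infty\},\qquad\mathcal Q_e:=\{Q\in\mathcal Q\,|\,Q\sim\mathbb P\},\qquad N_Q:=\{dQ/d\mathbb P=0\}.$$

By [17, Lemma 4.1], the level sets of $\gamma$ are weakly compact in $L^1$ and $\mathcal Q_e\neq\emptyset$. Consequently $\rho(Y)=\max_{Q\in\mathcal Q}(E_Q[-Y]-\gamma(Q))$, and $\rho$ is continuous along uniformly bounded, a.s. convergent sequences.

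A utility function $U:(0,\infty)\to\mathbb R$ is strictly increasing, strictly concave, and continuously differentiable, with $U'(0+)=\infty$ and $U'(\infty-)=0$. We put $U(0):=U(0+)$. For unbounded $F$ we define $E_Q[F]:=\sup_nE_Q[F\wedge n]$, which is finite if and only if $F\in L^1(Q)$.

All filtrations are indexed by $[0,T]$, satisfy the usual conditions, start from the trivial $\sigma$-field, and end with $\mathcal F$. A *market* consists of a filtration and a $d$-dimensional semimartingale $S$. We denote by $\mathcal X(x)$ the set of nonnegative value processes $X=X_0+\int\vartheta\,dS$ with $X_0\le x$, and we require that they be local martingales under some measure equivalent to $\mathbb P$. For $x>0$ let

$$\Phi(X):=\inf_{Q\in\mathcal Q}\big(E_Q[U(X_T)]+\gamma(Q)\big),\qquad u(x):=\sup_{X\in\mathcal X(x)}\Phi(X),\qquad u_Q(x):=\sup_{X\in\mathcal X(x)}E_Q[U(X_T)].$$

Suppose that $u(x)<\infty$. An *optimal strategy* is a process $X\in\mathcal X(x)$ with $\Phi(X)=u(x)$; thus uniqueness refers to the value process. A *worst-case model* is a measure $\widehat Q\in\mathcal Q$ with $u_{\widehat Q}(x)+\gamma(\widehat Q)=u(x)$. One always exists by Lemma 4.1.

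We recall what is known from duality. Let $V(y):=\sup_{x>0}(U(x)-xy)$ and $I:=-V'$. Let $\mathcal Y_Q(y)$ consist of the nonnegative $Q$-supermartingales $Y$ with $Y_0=y$ for which $XY$ is a $Q$-supermartingale whenever $X\in\mathcal X(1)$. Put $v_Q(y):=\inf_{Y\in\mathcal Y_Q(y)}E_Q[V(Y_T)]$ and $v:=\inf_{Q\in\mathcal Q}(v_Q+\gamma(Q))$. Suppose that

$$v_Q(y)<\infty\qquad\text{for all }y>0\text{ and }Q\in\mathcal Q_e,\tag{2}$$

as is the case when $U$ is bounded. Then, by [17, Theorems 2.4 and 2.6], $u$ is finite and an optimal strategy $\widehat X$ exists for each $x$. Moreover, there is $y$ with $v'(y)=-x$, and the infimum defining $v(y)$ is attained. For each such *dual solution* $(\widehat Q,\widehat Y)$, the measure $\widehat Q$ is a worst-case model and

$$\widehat X_T=I(\widehat Y_T)\qquad\widehat Q\text{-a.s.}\tag{3}$$

Our criteria for uniqueness involve only $\rho$.

**Definition 2.2** A measure $Q\in\mathcal Q$ is *critical* for a random variable $\xi$ with values in $[-\infty,\infty)$ if $\xi\in L^1(Q)$ and $Q$ minimizes $E_{Q'}[\xi]+\gamma(Q')$ over $Q'\in\mathcal Q$. We consider the following conditions.

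**(C)** If $Q$ is critical for $Y\in L^\infty$, then $Y\ge\operatorname{ess\,sup}_QY$ holds $\mathbb P$-a.s. on $N_Q$.

**(A)** If $Q\not\sim\mathbb P$ is critical for $Y\in L^\infty$, then $Y\ge\operatorname{ess\,sup}_QY$ holds $\mathbb P$-a.s. on $\Omega$.

Condition (C) says that a critical measure discards only the best outcomes. Condition (A) says that, if it discards anything, it retains only outcomes at which $Y$ is minimal. Clearly (A) implies (C).

**Theorem 2.3** *Suppose that $(\Omega,\mathcal F,\mathbb P)$ is standard and atomless.*

*(a) Condition (C) holds if and only if the optimal strategy is unique for every bounded utility function, every market with continuous prices, and every $x>0$.*

*(b) Condition (A) holds if and only if the optimal strategy is unique for every bounded utility function, every market, and every $x>0$.*

*In both parts, the condition implies uniqueness on an arbitrary probability space.*

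For unbounded $U$ we need the inequality in (C) for unbounded random variables. We first obtain it for risk measures that satisfy

$$\rho(\mathbb E[Y\,|\,\mathcal H])\le\rho(Y)\qquad\text{for all }Y\in L^\infty\text{ and all }\sigma\text{-fields }\mathcal H\subset\mathcal F.\tag{4}$$

On an atomless space, every law-invariant $\rho$ satisfying Assumption 2.1 has this property; see [9, Section 4.5]. By Jensen's inequality, shortfall risk measures and divergence penalties have it on any space.

**Theorem 2.4** *Suppose that (4) holds, $S$ is continuous, and $u(x)<\infty$. Then there is at most one optimal strategy. If $\widehat X$ is optimal and $\widehat Q\not\sim\mathbb P$ is a worst-case model, then $c:=\operatorname{ess\,sup}_{\widehat Q}\widehat X_T$ is finite and, $\mathbb P$-a.s.,*

$$\widehat X_t\le c\quad\text{for all }t,\qquad\qquad\widehat X_T=c\quad\text{on }N_{\widehat Q}.\tag{5}$$

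**Corollary 2.5** *Suppose that (2) and (4) hold and $S$ is continuous. Let $(\widehat Q,\widehat Y)$ be a dual solution for $x$. Then exactly one strategy in $\mathcal X(x)$ superhedges the claim*

$$\widehat H:=\begin{cases}I(\widehat Y_T)&\text{on }N_{\widehat Q}^c,\\ \operatorname{ess\,sup}_{\widehat Q}I(\widehat Y_T)&\text{on }N_{\widehat Q},\end{cases}$$

*and it is the optimal strategy.*

As in [17], we call $\rho$ *dynamically consistent* for a filtration $(\mathcal G_t)$ if for each $t$ there is a decreasing map $\rho_t:L^\infty\to L^\infty(\mathcal G_t)$ such that

$$\rho_t(0)=0,\qquad\rho_t(Y+m)=\rho_t(Y)-m\ \text{ for }m\in L^\infty(\mathcal G_t),\qquad\rho(-\rho_t(Y))=\rho(Y).\tag{6}$$

A filtration is *continuous* if all its martingales are continuous. In the next theorem, $(\mathcal G_t)$ need not be the filtration of the market.

**Theorem 2.6** *Suppose that $\rho$ is dynamically consistent for a continuous filtration $(\mathcal G_t)$.*

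*(a) If $\xi\in L^1(R)$ for some $R\in\mathcal Q_e$, then every measure that is critical for $\xi$ is equivalent to $\mathbb P$.*

*(b) Consider any market and utility function with $u_R(x)<\infty$ for some $R\in\mathcal Q_e$. If an optimal strategy exists, then it is unique and every worst-case model is equivalent to $\mathbb P$. In particular, under (2) the identity (3) holds $\mathbb P$-a.s.*

Continuity of the filtration is exactly what part (a) requires.

**Proposition 2.7** *Let $(\mathcal G_t)$ be an arbitrary filtration.*

*(a) If $\rho$ is dynamically consistent for $(\mathcal G_t)$ and $Q$ is critical for some $Y\in L^\infty$, then the density process of $Q$ can reach zero only by a jump.*

*(b) If $(\mathcal G_t)$ is not continuous, then there is a dynamically consistent coherent risk measure that satisfies Assumption 2.1 and has a critical measure $Q\not\sim\mathbb P$ for some $Y\in L^\infty$.*

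Finally, even without uniqueness, an optimal strategy can be obtained from worst-case models after a small perturbation. The selection is in the spirit of the Pareto robust solutions of Iancu and Trichakis [11].

**Proposition 2.8** *Suppose that (2) holds, and fix $x>0$ and $R\in\mathcal Q_e$. Exactly one optimal strategy $X^*$ maximizes $E_R[U(X_T)]$ among all optimal strategies. For $0<\varepsilon<1$, let $Q^\varepsilon$ be a worst-case model for the risk measure $(1-\varepsilon)\rho+\varepsilon E_R[-\,\cdot\,]$. Then $Q^\varepsilon\sim\mathbb P$, and the terminal wealth $X^\varepsilon_T$ that attains $u_{Q^\varepsilon}(x)$ converges in probability to $X^*_T$ as $\varepsilon\downarrow0$.*

## 3 Examples and Counterexamples

Throughout this section $U=\log$. The first three examples use the following market. Let $T=2$, let the filtration be generated by a Brownian motion $W$, and let $A:=\{W_1>0\}$. The price satisfies $S_t=1$ for $t\le1$ and

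$$dS_t=S_t\,(dW_t+1_A\,dt),\qquad1\le t\le2.$$

Thus the asset earns a risk premium only on $A$. It is a martingale under $Q_0:=\mathbb P[\,\cdot\,|A^c]$, so that $u_{Q_0}(x)=\log x$. Whenever $\gamma(Q_0)=0$, it follows that $u(x)=\log x$ and that holding cash is optimal.

**Example 3.1 (Superhedging the dual payoff need not be optimal)** Under (2), the last sentence of [17, Corollary 2.7] asserts that every $X\in\mathcal X(x)$ with $X_T\ge H:=I(\widehat Y_T)1_{N^c_{\widehat Q}}$ is optimal. Let $\rho$ be Average Value at Risk at level $1/2$, so that $\gamma$ vanishes on $\mathcal Q=\{Q\,|\,dQ/d\mathbb P\le2\}$. Every $Q\in\mathcal Q$ has finite relative entropy with respect to the usual Girsanov martingale measure, and hence (2) holds. By Jensen's inequality, $(Q_0,y)$ is a dual solution for $y=1/x$.

There is no other worst-case model. Indeed, let $Q$ be one. Then cash is optimal under $Q$, so that $E_Q[X_T]\le x$ for all bounded $X\in\mathcal X(x)$. Put $L:=e^{-(W_2-W_1)-1/2}$ and $D:=\{L>k\}$. Both payoffs $x\pm x1_A(1_D-\mathbb E[L;D])$ are attainable in $\mathcal X(x)$. Therefore

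$$k\,Q[A]\,\mathbb P[D]\le Q[A]\,\mathbb E[L;D]=Q[A\cap D]\le2\,\mathbb P[A\cap D]=\mathbb P[D].$$

Letting $k\uparrow\infty$ gives $Q[A]=0$, and the bound on the density forces $Q=Q_0$.

Here $H=x1_{A^c}$, and the strategy $X_t:=x+x1_A(S_t-1)$ superhedges $H$. Choose $Q\in\mathcal Q$ with density 2 on the non-null set $\{X_T<x\}$ and on a suitable part of $A^c$. Then $E_Q[\log X_T]<\log x$, so $X$ is not optimal. In contrast, Corollary 2.5 gives $\widehat H=x$. The assertion of [17, Corollary 2.7] about the minimal superhedging capital is not affected.

**Example 3.2 (Continuous prices do not imply uniqueness)** Let $\gamma$ vanish on the mixtures of $Q_0$ and $\mathbb P[\,\cdot\,|A]$, and let it be infinite elsewhere. Assumption 2.1 and (2) hold. Let $X^\pi$ hold cash, except on $A$ after time 1, where it invests the constant proportion $\pi$ in $S$. Then

$$\mathbb E[\log X^\pi_T\,|\,A]=\log x+\pi-\pi^2/2,\qquad\mathbb E[\log X^\pi_T\,|\,A^c]=\log x.$$

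Hence every $\pi\in[0,2]$ is optimal.

Now use the smaller filtration $(\mathcal G_t)$ that is trivial for $t<1$ and is generated by $A$ and $(W_s-W_1)_{1\le s\le t}$ for $t\ge1$, and let $\mathcal F:=\mathcal G_2$. The same strategies are optimal. Moreover, $\rho$ is dynamically consistent, with $\rho_t=\rho$ for $t<1$ and $\rho_t(Y)=\mathbb E[-Y|\mathcal G_t]$ for $t\ge1$. So in Theorem 2.6 continuity of the filtration cannot be replaced by continuity of prices.

**Example 3.3 (Continuity from below is needed)** In the Brownian filtration let $\rho(Y):=\operatorname{ess\,sup}\mathbb E[-Y|\mathcal F_1]$. This risk measure is sensitive and continuous from above, but not from below. It is dynamically consistent, $\rho_t(Y)$ being the smallest $\mathcal F_t$-measurable majorant of $\mathbb E[-Y|\mathcal F_{t\vee1}]$. Again all $X^\pi$ with $\pi\in[0,2]$ are optimal.

**Example 3.4 (Law invariance and price jumps)** Consider one period, four states, and two assets, with

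$$\mathbb P=\big(\tfrac16,\tfrac13,\tfrac14,\tfrac14\big),\qquad\Delta S^1=(-1,1,3,3),\qquad\Delta S^2=(0,0,1,-1).$$

An equivalent martingale measure is $(7,1,1,1)/10$. Let $\rho$ be Average Value at Risk at level $1/2$, which satisfies (4). Under $Q:=(\frac13,\frac23,0,0)$ it is optimal to hold $x/3$ units of the first asset. Adding $kx$ units of the second gives

$$X^k_T=x\,\big(\tfrac23,\tfrac43,2+k,2-k\big).$$

For $|k|\le2/3$, the first two states form the worse half of the outcomes. Hence $\Phi(X^k)=u_Q(x)\ge u(x)$, and all these strategies are optimal. Wealth jumps over the level $c=4x/3$, and the excess is worthless to the investor.

## 4 Proofs

We begin with the saddlepoint property. The minimax argument is that of [17, Lemma 4.6]; we include it because we assume less.

**Lemma 4.1** *If $u(x)<\infty$, then a worst-case model exists. Let $\widehat Q$ be one, and let $X$ be optimal. Then $\widehat Q$ is critical for $U(X_T)$, the strategy $X$ attains $u_{\widehat Q}(x)$, and $\operatorname{ess\,sup}_{\widehat Q}X_T\ge x$. All optimal strategies have $\widehat Q$-a.s. the same terminal value.*

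**Proof:** Let $\mathcal K$ be the convex set of all $Y\in L^\infty$ with $Y\le U(X_T)$ for some $X\in\mathcal X(x)$. It contains $U(\delta x+(1-\delta)X_T)\wedge n$ for $0<\delta<1$. By concavity, $\sup_{Y\in\mathcal K}E_Q[Y]=u_Q(x)$.

The function $E_Q[Y]+\gamma(Q)$ is affine in $Y$. In $Q$ it is convex with weakly compact level sets. The lopsided minimax theorem [1, Chapter 6] therefore gives

$$\min_{Q\in\mathcal Q}\big(u_Q(x)+\gamma(Q)\big)=\sup_{Y\in\mathcal K}\min_{Q\in\mathcal Q}\big(E_Q[Y]+\gamma(Q)\big)\le u(x).$$

The converse inequality is obvious, so a worst-case model exists. For optimal $X$ we have

$$u(x)\le E_{\widehat Q}[U(X_T)]+\gamma(\widehat Q)\le u_{\widehat Q}(x)+\gamma(\widehat Q)=u(x).$$

This shows that $\widehat Q$ is critical and that $X$ attains $u_{\widehat Q}(x)$. The remaining assertions follow from $u_{\widehat Q}(x)\ge U(x)$ and the strict concavity of $U$. □

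**Lemma 4.2** *If all optimal strategies have $\mathbb P$-a.s. the same terminal value, then they coincide.*

**Proof:** Let $X$ and $X'$ be optimal, and fix $t$. Follow $X$, but on $\{X_t>X'_t\}$ switch at time $t$ to the holdings of $X'$ and keep the difference in cash. This strategy belongs to $\mathcal X(x)$ and ends at $X_T+(X_t-X'_t)^+$. It is therefore optimal, so $X_t\le X'_t$. Symmetry and right-continuity complete the proof. □

**Lemma 4.3** *Let $S$ be continuous, $u(x)<\infty$, and $\widehat Q\not\sim\mathbb P$ a worst-case model. Suppose that every optimal $X$ satisfies*

$$U(X_T)\ge\operatorname{ess\,sup}_{\widehat Q}U(X_T)\qquad\mathbb P\text{-a.s. on }N:=N_{\widehat Q}.$$

*Then there is at most one optimal strategy, and it satisfies (5) with $c<\infty$.*

**Proof:** Let $X$ be optimal. By Lemma 4.1, $c:=\operatorname{ess\,sup}_{\widehat Q}X_T$ does not depend on $X$ and is at least $x$. The hypothesis gives $X_T\ge c$ on $N$, so $c$ is finite. Let $\sigma:=\inf\{t\,|\,X_t\ge c\}\wedge T$. Since $X$ is continuous, the stopped process $X^\sigma\in\mathcal X(x)$ is bounded by $c$, and $X_\sigma\ge X_T\wedge c$.

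On $N^c$ we thus have $X_\sigma\ge X_T$. Equality holds there because $X$ attains $u_{\widehat Q}(x)$. On $N$ we have $X_\sigma=c\le X_T$. Hence $X_T\ge X_\sigma$ holds $\mathbb P$-a.s. As $X$ is a supermartingale under an equivalent measure, $X_T=X_\sigma$.

In particular $X_T=c$ on $N$. Lemmas 4.1 and 4.2 now give uniqueness. Since $X^\sigma$ is also optimal, $X=X^\sigma\le c$. □

**Proof of Theorem 2.3:** *Sufficiency.* Let $U$ be bounded and $\widehat Q$ a worst-case model. If $\widehat Q\sim\mathbb P$, uniqueness follows from Lemmas 4.1 and 4.2. Otherwise, under (C) and for continuous $S$, we apply Lemma 4.3. Under (A), every optimal $X$ satisfies $X_T\ge\operatorname{ess\,sup}_{\widehat Q}X_T\ge x$ $\mathbb P$-a.s., and the absence of arbitrage gives $X\equiv x$.

*Necessity: a verification argument.* Let $Q$ be critical for $Y\in L^\infty$, and suppose that $N:=N_Q$ is non-null. Choose a bounded utility function with $U(0)<-\|Y\|_\infty$ and $U(\infty-)>\|Y\|_\infty$. Then $G:=U^{-1}(Y)$ is bounded and bounded away from zero. Define

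$$dP^*:=\frac{U'(G)}{E_Q[U'(G)]}\,dQ,\qquad x:=E_{P^*}[G].$$

Suppose that we have a market in which $E_{P^*}[X_T]\le x$ for all $X\in\mathcal X(x)$. Then

$$E_Q[U(X_T)]\le E_Q[Y]+E_Q[U'(G)(X_T-G)]\le E_Q[Y],$$

and so $u(x)\le E_Q[Y]+\gamma(Q)=-\rho(Y)$. In such a market every $X\in\mathcal X(x)$ with $X_T\ge G$ is optimal. It remains to construct markets with several such strategies.

*Necessity in (a).* If (C) fails, we can choose $Y$ and $Q$ as above, a number $a<\operatorname{ess\,sup}_QG$, and a non-null set $A\subset N$ on which $G\le a$. After shrinking $A$, we may assume that $N\setminus A$ is non-null as well.

We use the fact that any two standard atomless probability spaces are isomorphic modulo null sets. Let $\mathcal W$ be Wiener measure on $C[0,T]$, and identify $(N^c,P^*)$ with $(C[0,T],\mathcal W)$. This defines a process $W$ on $N^c$, and $G=\Gamma(W)$ there for a bounded positive functional $\Gamma$.

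On Wiener space, let $M$ be the continuous martingale with terminal value $\Gamma$. Then $M_0=x$ and $\mathcal W[M_T>a]>0$. Hence there are $s\in(0,T)$ and $b>a$ such that $D:=\{M_s\ge b\}$ has positive measure. Choose $q$ so large that the event $E:=\{w\,|\,w_T-w_s>q\}$ has a probability $\delta$ with $\delta\|G\|_\infty<b-a$.

Next identify $A$ with $D\setminus E$ and $N\setminus A$ with $D\cap E$, using the normalized restrictions of $\mathbb P$ and $\mathcal W$. This extends $W$ to $\Omega$. Up to null sets, $(W,1_N)$ identifies $\Omega$ with

$$\big(C[0,T]\times\{0\}\big)\cup\big(D\times\{1\}\big).$$

Let $\widetilde P$ be the measure under which $W$ has law $\mathcal W$ and $N$ has conditional probability $\frac12 1_D(W)$ given $W$. Then $\widetilde P\sim\mathbb P$.

Take the usual augmentation of the filtration generated by $W$ and $1_N1_{\{t\ge s\}}$, and let $S:=W$. Since $D$ depends only on the path up to time $s$, the process $W$ is a Brownian motion in this filtration under $\widetilde P$. It is also one under $P^*$. We thus have a market with continuous prices in which every $X\in\mathcal X(x)$ is a $P^*$-supermartingale.

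Regard $M$ as a process on $\Omega$, and let $L_t$ be the conditional $\widetilde P$-probability of $\{W\in E\}$ given $(W_r)_{r\le t}$. Both are stochastic integrals of $W$, and $L_s=\delta$. For $\|G\|_\infty\le k\le(b-a)/\delta$, put $X^k_t:=M_t$ for $t\le s$ and

$$X^k_t:=1_{N^c}M_t+1_N\big(M_s+k(L_t-\delta)\big)\qquad\text{for }t>s.$$

On $N$ we have $M_s-k\delta\ge a>0$, so $X^k\in\mathcal X(x)$. Its terminal value equals $G$ on $N^c$, is at least $a$ on $A$, and is at least $k$ on $N\setminus A$. Thus $X^k_T\ge G$, and we have found infinitely many optimal strategies.

*Necessity in (b).* By part (a), we may assume that (A) fails and (C) holds. Then we can choose $Y$ and $Q\not\sim\mathbb P$ such that $G$ is not $Q$-a.s. constant. Split $N$ into two non-null sets $N_1,N_2$, and consider the one-period market with

$$\Delta S^1:=1_{N^c}G+1_N(\|G\|_\infty+1)-x,\qquad\Delta S^2:=1_{N_1}-1_{N_2}.$$

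On $N^c$, the first increment takes both signs and the second vanishes. On $N$, the second takes both signs. So there is no arbitrage, and an equivalent martingale measure exists. Moreover, $S$ is a $P^*$-martingale. For $|k|\le1$ the payoff $x+\Delta S^1+k\Delta S^2$ dominates $G$ and is therefore optimal. □

**Proof of Theorem 2.4:** By Lemmas 4.1–4.3, it suffices to show that $\xi\ge\operatorname{ess\,sup}_Q\xi$ on $N_Q$ whenever $Q$ is critical for $\xi$, whether or not $\xi$ is bounded.

Suppose not. Then there are real numbers $a<a'<\operatorname{ess\,sup}_Q\xi$ such that $A:=N_Q\cap\{\xi\le a\}$ is non-null. Let $\eta:=\mathbb P[A](a'-a)/2$, and choose $b\ge a'$ such that

$$B:=\{b\le\xi\le b+\eta\}\setminus N_Q$$

is non-null. Let $\mathcal H$ be generated by $A\cup B$ and the measurable subsets of its complement. With $Z:=dQ/d\mathbb P$, define $dQ':=\mathbb E[Z|\mathcal H]\,d\mathbb P$. By (4),

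$$E_{Q'}[-Y]-\rho(Y)\le E_Q\big[-\mathbb E[Y|\mathcal H]\big]-\rho(\mathbb E[Y|\mathcal H])\le\gamma(Q)\qquad\text{for }Y\in L^\infty,$$

so that $\gamma(Q')\le\gamma(Q)$. On the other hand,

$$\mathbb E[\xi\,|\,A\cup B]\le b+\eta-\mathbb P[A](b-a)<b.$$

Consequently,

$$E_{Q'}[\xi]-E_Q[\xi]=Q[B]\big(\mathbb E[\xi\,|\,A\cup B]-E_Q[\xi\,|\,B]\big)<0,$$

which contradicts the criticality of $Q$. □

**Proof of Corollary 2.5:** By (3) and Theorem 2.4, $\widehat H=\widehat X_T$. Any strategy in $\mathcal X(x)$ that superhedges $\widehat H$ is therefore optimal, and hence equals $\widehat X$. □

We turn to dynamically consistent risk measures. Until the end of the proof of Theorem 2.6, $\rho$ is dynamically consistent for $(\mathcal G_t)$, and stopping times refer to this filtration and are bounded by $T$ unless stated otherwise.

Call a stopping time $\tau$ *regular* if there is a decreasing map $\rho_\tau:L^\infty\to L^\infty(\mathcal G_\tau)$ with the properties (6). Such a map is local. Indeed, if $Y=Y'$ on $A\in\mathcal G_\tau$, then $|Y-Y'|\le k1_{A^c}$ for a constant $k$, and so $\rho_\tau(Y)=\rho_\tau(Y')$ on $A$. For regular $\tau$ and $Q\in\mathcal Q$, put

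$$\gamma_\tau(Q):=\operatorname*{ess\,sup}_{Y\in L^\infty}\big(E_Q[-Y|\mathcal G_\tau]-\rho_\tau(Y)\big)\ge0.$$

This is defined $Q$-a.s., that is, $\mathbb P$-a.s. on $\{Z^Q_\tau>0\}$, where $Z^Q$ is the density process of $Q$. The next lemma collects forms of the well-known cocycle property; see Bion-Nadal [2] and [6].

**Lemma 4.4** *Let $\sigma,\tau$ be regular and $Q,R\in\mathcal Q$.*

*(a) We have $\rho_\sigma=\rho_\tau$ on $\{\sigma=\tau\}$. If $\sigma\le\tau$, then $\rho_\sigma(-\rho_\tau(Y))=\rho_\sigma(Y)$.*

*(b) We have $E_Q[\gamma_\tau(Q)]\le\gamma(Q)$. If $\sigma\le\tau$ and $Y\in L^\infty(\mathcal G_\tau)$, then $Q$-a.s.*

$$E_Q[-Y|\mathcal G_\sigma]\le\rho_\sigma(Y)+\gamma_\sigma(Q)-E_Q[\gamma_\tau(Q)|\mathcal G_\sigma].\tag{7}$$

*(c) For $A\in\mathcal G_\tau$ with $A\subset\{Z^R_\tau>0\}$, define $Q'$ by $E_{Q'}[Y]:=E_Q[Y;A^c]+E_Q[E_R[Y|\mathcal G_\tau];A]$. Then*

$$\gamma(Q')\le\gamma(Q)+E_Q[\gamma_\tau(R)-\gamma_\tau(Q);A].$$

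**Proof:** (a) For $B\in\mathcal G_\tau$, locality gives $\rho(1_BY)=\rho(-1_B\rho_\tau(Y))$. By sensitivity, for $A\in\mathcal G_\tau$,

$$\rho_\tau(Y)\le0\text{ on }A\quad\Longleftrightarrow\quad\rho(1_BY)\le0\text{ for all }B\in\mathcal G_\tau\text{ with }B\subset A.\tag{8}$$

On $A:=\{\sigma=\tau\}$ the two $\sigma$-fields agree. Applying (8) to $Y+1_A\rho_\tau(Y)$ gives $\rho_\sigma(Y)\le\rho_\tau(Y)$ on $A$, and equality follows by symmetry.

Now let $\sigma\le\tau$ and $Y':=-\rho_\tau(Y)$. For $B\in\mathcal G_\sigma$ and $m\in L^\infty(\mathcal G_\sigma)$ we have $\rho(1_B(Y+m))=\rho(1_B(Y'+m))$. Using (8) at time $\sigma$, first with $m=\rho_\sigma(Y)$ and then with $m=\rho_\sigma(Y')$, yields $\rho_\sigma(Y)=\rho_\sigma(Y')$.

(b) For $Y'\in L^\infty$, part (a) shows that $\rho_\sigma(Y+Y'+\rho_\tau(Y'))=\rho_\sigma(Y)$. Hence

$$\gamma_\sigma(Q)\ge E_Q[-Y|\mathcal G_\sigma]-\rho_\sigma(Y)+E_Q\big[E_Q[-Y'|\mathcal G_\tau]-\rho_\tau(Y')\,\big|\,\mathcal G_\sigma\big].$$

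By locality, the family defining $\gamma_\tau(Q)$ is directed upward. Taking the supremum over $Y'$ and using monotone convergence gives the assertions; the first is the case $\sigma=0$, $Y=0$.

(c) By the definition of the conditional penalties,

$$E_{Q'}[-Y]\le E_Q\big[\rho_\tau(Y)+1_{A^c}\gamma_\tau(Q)+1_A\gamma_\tau(R)\big].$$

By (7) with $\sigma=0$, we have $E_Q[\rho_\tau(Y)]\le\rho(Y)+\gamma(Q)-E_Q[\gamma_\tau(Q)]$. Combine the two inequalities and take the supremum over $Y$. □

**Lemma 4.5** *Every stopping time is regular.*

**Proof:** Suppose first that $\tau$ takes the values $t_1<\dots<t_k$ with $k\ge2$. By induction on $k$, the time $\tau':=\tau\vee t_2$ is regular. Define $\rho_\tau$ as $\rho_{t_1}$ on $\{\tau=t_1\}$ and as $\rho_{\tau'}$ elsewhere. Locality and Lemma 4.4(a) give $\rho_{t_1}(-\rho_\tau(Y))=\rho_{t_1}(Y)$, and (6) follows.

For general $\tau$, choose finitely valued $\tau_n\downarrow\tau$ and $R\in\mathcal Q_e$. By (7), both $\gamma_{\tau_n}(R)$ and $\gamma_{\tau_n}(R)+\rho_{\tau_n}(Y)$ are reversed $R$-supermartingales, and they are bounded in $L^1(R)$. Hence $\rho_\tau(Y):=\lim_n\rho_{\tau_n}(Y)$ exists a.s. and is $\mathcal G_\tau$-measurable. The properties (6) pass to the limit, the last one by the continuity of $\rho$ under bounded a.s. convergence. □

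The following lemma is the key step. A model that is about to lose its support concentrates on an event of very small probability, and this cannot be done at bounded cost.

**Lemma 4.6** *Let $Q\in\mathcal Q$ have the density process $Z$, and let $\sigma$ be a stopping time. Suppose that there is a constant $K$ such that, for every stopping time $\theta\le\sigma$,*

$$\gamma_\theta(Q)-E_Q[\gamma_\sigma(Q)|\mathcal G_\theta]\le K\qquad Q\text{-a.s.}$$

*Then the event $E$ that $Z$ takes arbitrarily small positive values on $[0,\sigma]$ is $\mathbb P$-null.*

**Proof:** Let $\theta_n:=\sigma\wedge\inf\{t\,|\,Z_t\le1/n\}$ and $C_n:=\{0<Z_{\theta_n}\le1/n\}$. Since zero is absorbing for $Z$, we have $E\subset C_n$.

Put $Y:=-(K+1)1_{\{Z_\sigma>0\}}$. Then $-Y=K+1$ holds $Q$-a.s., so (7) gives $\rho_{\theta_n}(Y)\ge1$ $Q$-a.s. This inequality therefore holds $\mathbb P$-a.s. on $C_n$, and

$$\rho(-1_E)\le\rho\big(-1_{C_n}\rho_{\theta_n}(Y)\big)=\rho(1_{C_n}Y).$$

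On $\{Z_\sigma>0\}$ the nonnegative martingale $Z$ is pathwise bounded away from zero on $[0,\sigma]$. Hence $1_{C_n}Y\to0$ a.s., and the right-hand side tends to zero. Sensitivity yields $\mathbb P[E]=0$. □

For unbounded claims, the constant $K$ will be obtained by localization. In a continuous filtration every stopping time $\tau$ is predictable: the compensated indicator of $[\![\tau,\infty[\![$ is a continuous martingale of finite variation, and hence constant. We refer to [12, Chapter I] for this and the other facts from the general theory used below.

**Lemma 4.7** *Let $(\mathcal G_t)$ be continuous and $0<\varepsilon<1$. Suppose that for each stopping time $\theta$ we are given $B_\theta\in\mathcal G_\theta$ with $\mathbb P[B_\theta]\le\varepsilon$, and that $B_\theta$ and $B_{\theta'}$ agree a.s. on $\{\theta=\theta'\}$. Then there is a stopping time $\sigma$ such that $\mathbb P[\sigma<T]\le2\varepsilon$ and $B_\theta$ is null for all $\theta\le\sigma$.*

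**Proof:** Extend the filtration constantly beyond $T$. Let $\bar\theta$ equal $\theta$ on $B_\theta$ and $\infty$ elsewhere. For $\theta:=\bar\theta_1\wedge\bar\theta_2\wedge T$, the compatibility hypothesis gives $\bar\theta\le\bar\theta_1\wedge\bar\theta_2$. So the stopping times $\bar\theta$ are directed downward, and their essential infimum $\zeta$ is the limit of a decreasing sequence of them.

It follows that $\zeta$ is a stopping time with values in $[0,T]\cup\{\infty\}$ and that $\mathbb P[\zeta\le T]\le\varepsilon$. Since $\mathcal G_0$ is trivial, $\zeta>0$. As $\zeta$ is predictable, there are stopping times $\zeta_k<\zeta$ that increase to $\zeta$. Then $\mathbb P[\zeta_k<T]\downarrow\mathbb P[\zeta\le T]$, and we take $\sigma:=\zeta_k\wedge T$ for large $k$. If $\theta\le\sigma$, then $\theta<\zeta\le\bar\theta$ a.s., so $B_\theta$ is null. □

**Proof of Theorem 2.6:** (a) Let $Q$ be critical for $\xi$, with density process $Z$. For stopping times $\theta$ define

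$$F^Q_\theta:=E_Q[\xi|\mathcal G_\theta]+\gamma_\theta(Q),\qquad F^R_\theta:=E_R[\xi|\mathcal G_\theta]+\gamma_\theta(R).$$

Both are finite on $\{Z_\theta>0\}$, and $F_0^Q$ is the minimum of $E_{Q'}[\xi]+\gamma(Q')$ over $\mathcal Q$. Consider the sets $A\in\mathcal G_\theta$, $A\subset\{Z_\theta>0\}$, on which $E_Q[|\xi|\,|\mathcal G_\theta]$, $E_R[|\xi|\,|\mathcal G_\theta]$, $\gamma_\theta(Q)$, and $\gamma_\theta(R)$ are bounded. They exhaust $\{Z_\theta>0\}$.

Switching from $Q$ to $R$ on $A$, as in Lemma 4.4(c), gives

$$F^Q_0\le F^Q_0+E_Q[F^R_\theta-F^Q_\theta;A].$$

Hence $F^Q_\theta\le F^R_\theta$ on $\{Z_\theta>0\}$. Switching instead from $R$ to $Q$ on $A$ gives

$$F^Q_0\le F^R_0-E_R[F^R_\theta-F^Q_\theta;A].$$

By monotone convergence and Lemma 4.4(b), we obtain the bound

$$E_R\big[|F^Q_\theta|;Z_\theta>0\big]\le F^R_0-F^Q_0+E_R[|\xi|]+\gamma(R),$$

which does not depend on $\theta$.

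Fix $\varepsilon\in(0,1)$. Since $\mathbb P\ll R$, there is a constant $K$ such that all the events $B_\theta:=\{Z_\theta>0,\ |F^Q_\theta|>K\}$ have $\mathbb P$-probability at most $\varepsilon$. By Lemma 4.4(a), they satisfy the compatibility hypothesis of Lemma 4.7. Let $\sigma$ be the stopping time provided by that lemma. For $\theta\le\sigma$ we have $Q$-a.s.

$$\gamma_\theta(Q)-E_Q[\gamma_\sigma(Q)|\mathcal G_\theta]=F^Q_\theta-E_Q[F^Q_\sigma|\mathcal G_\theta]\le2K.$$

As $Z$ is continuous and $Z_0=1$, Lemma 4.6 shows that $Z_\sigma>0$ $\mathbb P$-a.s. Thus $\mathbb P[Z_T=0]\le\mathbb P[\sigma<T]\le2\varepsilon$. Since $\varepsilon$ was arbitrary, $Q\sim\mathbb P$.

(b) We have $u(x)\le u_R(x)+\gamma(R)<\infty$. If $X$ is optimal, then

$$u(x)-\gamma(R)\le E_R[U(X_T)]\le u_R(x),$$

so that $U(X_T)\in L^1(R)$. By Lemma 4.1 and part (a), every worst-case model is equivalent to $\mathbb P$. Uniqueness follows from Lemmas 4.1 and 4.2. Finally, (2) implies $u_R(x)\le v_R(y)+xy<\infty$ and the existence of an optimal strategy. □

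**Proof of Proposition 2.7:** (a) Lemmas 4.4–4.6 hold in any filtration. For a stopping time $\theta$, criticality and (7) give

$$\rho(Y)=E_Q[-Y]-\gamma(Q)\le E_Q[\rho_\theta(Y)+\gamma_\theta(Q)]-\gamma(Q)\le\rho(Y).$$

Hence $\gamma_\theta(Q)=E_Q[-Y|\mathcal G_\theta]-\rho_\theta(Y)\le2\|Y\|_\infty$ $Q$-a.s. Now apply Lemma 4.6 with $\sigma=T$.

(b) If all stopping times were predictable, then all martingales would be predictable and hence continuous. So there is a non-predictable stopping time $\tau>0$ with values in $(0,T]\cup\{\infty\}$. Let $\Lambda$ be the compensator of $D:=1_{[\![\tau,\infty[\![}$.

The predictable set $\{\Delta\Lambda=1\}$ is contained in the graph of $\tau$ and cannot be all of it. Hence, for some $k$, the predictable set

$$\Gamma:=\{\Delta\Lambda\le1-1/k,\ \Lambda\le k\}$$

contains $\tau$ on a non-null event $B\subset\{\tau\le T\}$. We take $B$ to be the whole event on which this happens. The martingale

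$$M:=\int\frac{1_\Gamma}{1-\Delta\Lambda}\,d(\Lambda-D)$$

is the difference of an increasing process bounded by $k^2$ and a process with at most one jump. On $B$ it satisfies $\Delta M_\tau=-1$, and all its other jumps are nonnegative.

For predictable $\alpha$ with values in $[0,1)$, the stochastic exponential $\mathcal E(\int\alpha\,dM)$ is therefore strictly positive and bounded by $e^{k^2}$. On $B$ its terminal value is at most $(1-\alpha_\tau)e^{k^2}$. Let $Q^\alpha$ be the corresponding measure, and put

$$\rho_t(Y):=\operatorname*{ess\,sup}_\alpha E_{Q^\alpha}[-Y|\mathcal G_t].$$

The controls $\alpha$ can be pasted at time $t$ on events of $\mathcal G_t$, so (6) holds for $\rho:=\rho_0$. This coherent risk measure is sensitive because $Q^0=\mathbb P$. It is continuous from below because the densities are uniformly bounded. Taking constant $\alpha\uparrow1$ gives $\rho(1_B)=0$, so a critical measure for $1_B$ vanishes on $B$. □

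**Proof of Proposition 2.8:** Let $Q\in\mathcal Q_e$ and $y>0$. By (2) there is $Y\in\mathcal Y_Q(y)$ with $V^+(Y_T)\in L^1(Q)$. For $X\in\mathcal X(x)$ we have

$$U^+(X_T)\le V^+(Y_T)+X_TY_T,\qquad E_Q[X_TY_T]\le xy.$$

As $y$ is arbitrary, the variables $U^+(X_T)$ are uniformly $Q$-integrable; compare [14]. Passing to $(Q+R)/2$ extends this to every $Q\in\mathcal Q$. By Fatou's lemma, the concave functionals $\Phi$ and $J(X):=E_R[U(X_T)]$ are upper semicontinuous under a.s. convergence of terminal values.

For $\delta\ge0$ let

$$j(\delta):=\sup\{J(X)\,|\,X\in\mathcal X(x),\ \Phi(X)\ge u(x)-\delta\},$$

which is finite. Choose $X^n$ with $\Phi(X^n)\ge u(x)-1/n$ and $J(X^n)\ge j(1/n)-1/n$. By [13, Section 3], suitable forward convex combinations of the $X^n_T$ converge a.s., and the limit is dominated by the terminal value of some $X^*\in\mathcal X(x)$. Then $X^*$ is optimal and $J(X^*)=j(0)=j(0+)$. Its terminal value is unique by strict concavity, and the process is unique by the switching argument of Lemma 4.2.

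The perturbed risk measure assigns the penalty $(1-\varepsilon)\gamma(Q)$ to $(1-\varepsilon)Q+\varepsilon R$ for $Q\in\mathcal Q$, and an infinite penalty to all other measures. All its models thus lie in $\mathcal Q_e$, and it satisfies Assumption 2.1 and (2). So it has an optimal strategy $X^\varepsilon$, which maximizes $(1-\varepsilon)\Phi+\varepsilon J$. By Lemma 4.1, $X^\varepsilon_T$ is the unique terminal wealth that attains $u_{Q^\varepsilon}(x)$.

Comparison with $X^*$ gives

$$J(X^\varepsilon)\ge j(0),\qquad\Phi(X^\varepsilon)\ge u(x)-\delta_\varepsilon,\qquad\text{where }\ \delta_\varepsilon:=\frac{\varepsilon}{1-\varepsilon}\big(u_R(x)-j(0)\big).$$

The average of $X^\varepsilon$ and $X^*$ obeys the same bound for $\Phi$. Therefore

$$E_R\Big[U\Big(\frac{X^\varepsilon_T+X^*_T}2\Big)-\frac{U(X^\varepsilon_T)+U(X^*_T)}2\Big]\le j(\delta_\varepsilon)-j(0)\longrightarrow0.$$

The integrand is nonnegative and increases strictly as $X^\varepsilon_T$ moves away from $X^*_T$ in either direction. Hence $X^\varepsilon_T\to X^*_T$ in probability. □
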